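# On the generic dimension of solution sets and the universality of essential sets of mixed variational relation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far Yang's stability theorems for mixed variational relation problems can be strengthened when the compact convex sets $X$, $Y$, $Z$ are finite-dimensional. The solution set of a Baire-generic problem has Hausdorff dimension at most $\dim X+\dim Y$, $\dim Y$ or $0$, according as $\dim Z$ is $0$, $1$ or at least $2$. These bounds are sharp: on a nonempty open set of problems they are lower bounds for the covering dimension. If $\dim Z\ge2$ and $X\times Y$ is not a point, the generic solution set is a Cantor set. If $X$ is a point, $Z$ is a segment and $\dim Y\ge2$, every nonempty compact subset of the interior of $Y$ is the unique minimal essential set of some problem. In the same setting, we characterize the nonempty families of essential sets that occur within a given nowhere dense compact subset of the interior of $Y$.

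**MSC:** 49J53; 49J40; 54E52; 54F45

**Keywords:** variational relation problems; generic stability; Hausdorff dimension; minimal essential sets

## 1 Introduction

Variational relation problems, introduced by Luc [1], place equilibrium problems and variational inclusions in one framework. Balaj and Lin [2] studied two versions in which an auxiliary variable $z\in Z$ ranges over the values of a set-valued mapping $P$, under an existential quantifier in one and a universal quantifier in the other. Yang [3] coupled the two versions, with unknowns $x\in X$ and $y\in Y$ respectively. The stability analysis in [3] follows Fort [4] and Kinoshita [5]; see also [6]. It shows that all solutions of a generic problem are essential and that every problem has a minimal essential set. It also shows that minimal essential sets are connected when $P$ is held fixed and its values partition $Z$.

These theorems do not say how small a generic solution set is, or which essential sets occur when $P$ is unrestricted. The nearest results known to us concern other spaces of problems. Kirchheim [7] computed the Hausdorff dimension of level sets of generic continuous mappings. It is the number of unknowns minus the number of equations, which would suggest the value zero here. For finite games, the stable sets of Kohlberg and Mertens [8] can be disconnected, and Datta [9] proved a universality theorem for the equilibrium sets themselves.

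We treat both questions for finite-dimensional $X$, $Y$, $Z$. Section 3 gives the exact bound for the dimension of a generic solution set. It separates the two quantifiers: the existential relation removes $\dim X$ dimensions once $\dim Z\ge1$, whereas the universal relation is guaranteed to remove the other $\dim Y$ only when $\dim Z\ge2$. Section 4 assumes that $X$ is a point, $\dim Z=1$ and $\dim Y\ge2$. It shows that, in this case, the existence of minimal essential sets cannot be supplemented by any restriction on their shape in the interior of $Y$.

## 2 Mixed variational relation problems

Let $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$, $Z\subset\mathbb R^d$ be convex bodies, that is, compact convex sets with nonempty interiors. Dimension zero is allowed. Put $W=X\times Y$ and write $w=(x,y)$. We use Euclidean norms on the factors and their maximum on products; other norms give equivalent metrics below. We write $h$ for the Hausdorff distance, $\mathbb B(a,r)$ for a closed ball, and $\Pi_C$ for the metric projection onto a compact convex set $C$. Covering dimension is $\dim$ and Hausdorff dimension is $\dim_H$.

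A *problem* is a tuple $q=(S,T,P,R,Q)$. The mappings $S:W\rightrightarrows X$, $T:W\rightrightarrows Y$, $P:W\rightrightarrows Z$ are continuous with nonempty compact values, and $S$, $T$ have convex values. The relations are identified with closed sets $R\subset X\times Y\times Z$ and $Q\subset Y\times X\times Z$. With

$$A_q(w)=\{u\in X:(u,y,z)\notin R\text{ for all }z\in P(w)\},$$
$$B_q(w)=\{v\in Y:(v,x,z)\notin Q\text{ for some }z\in P(w)\},$$

we require

$$x\notin\operatorname{co}A_q(w),\qquad y\notin\operatorname{co}B_q(w)\qquad(w\in W).\tag{2.1}$$

These are exactly the hypotheses of Theorem 2.2 of [3]. The solution set $F(q)$ consists of the points $w$ with

$$x\in S(w),\quad S(w)\cap A_q(w)=\emptyset,\quad y\in T(w),\quad T(w)\cap B_q(w)=\emptyset.$$

As in [3], the set $\mathcal M$ of all problems carries the metric

$$\rho(q,q')=\sup_W h(S,S')+\sup_W h(T,T')+\sup_W h(P,P')+h(R,R')+h(Q,Q').$$

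**Definition 2.1** A nonempty closed set $E\subset F(q)$ is *essential* if, for each open $U\supset E$, all problems sufficiently close to $q$ have a solution in $U$. The problem $q$ is *essential* if every singleton in $F(q)$ is essential.

**Lemma 2.1** ([3], Theorems 2.2 and 3.1–3.3) *The space $\mathcal M$ is complete, $F$ is upper semicontinuous with nonempty compact values, and the essential problems form a residual set.*

We shall use the following consequence of the separation theorem for compact convex sets $C$, $C'$:

$$h(C,C')\le\delta\ \text{ and }\ \mathbb B(a,\delta)\subset C\quad\Longrightarrow\quad a\in C'.\tag{2.2}$$

The next lemma compares a problem with a quasi-variational inequality, written in the usual projection form [10].

**Lemma 2.2** *Let $q\in\mathcal M$ and $\delta>0$. There are a continuous $\theta:W\to\mathbb R^n\times\mathbb R^m$ and $\varepsilon>0$ with the following property. For every continuous $p=(p_1,p_2)$ with $\sup|p-\theta|<\varepsilon$, there are continuous mappings $S'$, $T'$, $\xi$, $\zeta$ such that, with*

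$$\varphi(w,u)=\langle\xi(w),u-x\rangle,\qquad\psi(w,v)=\langle\zeta(w),v-y\rangle,$$

(i) *$S'(w)\subset X$ and $T'(w)\subset Y$ are convex bodies within distance $\delta$ of $S(w)$ and $T(w)$;*

(ii) *$p_1(w)=\Pi_{S'(w)}(x+\xi(w))-x$ and $p_2(w)=\Pi_{T'(w)}(y+\zeta(w))-y$;*

(iii) *$\varphi(w,u)>0$ if $\operatorname{dist}((u,y,z),R)\ge\delta$ for all $z\in P(w)$;*

(iv) *$\psi(w,v)>0$ if $\operatorname{dist}((v,x,z),Q)\ge\delta$ for some $z\in P(w)$.*

*Proof* The pairs $(w,u)$ satisfying the hypothesis of (iii) form a compact set whose section at $w$ lies in $A_q(w)$. By (2.1), some vector $\xi$ satisfies $\langle\xi,u-x\rangle>0$ on this section. By compactness, the same vector works near $w$. A partition of unity gives a continuous $\xi_0$ satisfying (iii), and (iii) persists under small uniform changes of $\xi_0$.

Take a closed ball $X_0\subset\operatorname{int}X$ and a small $t>0$. Put $S_0=(1-t)S+tX_0$. Then (i) holds for $S_0$ and all its sufficiently small translates. Define

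$$\theta_1(w)=\Pi_{S_0(w)}(x+\xi_0(w))-x.$$

Given $p_1$, put $e=p_1-\theta_1$, $S'=S_0+e$ and $\xi=\xi_0+e$. Projection commutes with translation, so (ii) holds. The second component is treated in the same way. □

By (ii) and the variational characterization of the projection,

$$\begin{aligned}x\in S'(w)&\ \Longrightarrow\ \varphi(w,x+p_1(w))\ge|p_1(w)|^2,\\ y\in T'(w)&\ \Longrightarrow\ \psi(w,y+p_2(w))\ge|p_2(w)|^2.\end{aligned}\tag{2.3}$$

## 3 Generic dimension of solution sets

The relation $R$ does not involve $x$, and $Q$ does not involve $y$. To imitate the inequalities of Lemma 2.2, we first change $P$ so that its values record the approximate position of $w$.

In Lemmas 3.1 and 3.2, $P:W\rightrightarrows Z$ is continuous with nonempty compact values, and $\delta>0$. We are given finitely many pairs $K_j\subset O_j$ of subsets of $W$, possibly empty, with $K_j$ compact and $O_j$ open. Fix continuous $t_j:W\to[0,1]$ equal to $1$ on $K_j$ and to $0$ outside $O_j$. The use of spherical caps and of finite-valued approximations is familiar in hyperspace theory; compare [11].

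**Lemma 3.1** *Let $d\ge2$. There are a continuous compact-valued $P':W\rightrightarrows Z$ with $h(P,P')\le4\delta$, finite $\delta$-nets $Z_j$ of $Z$, and pairwise disjoint open sets $G_j\supset Z_j$ such that*

(a) *if $w\in K_j$, then $P'(w)$ contains every point of $Z_j$ within distance $\delta$ of $P(w)$;*

(b) *if $w\notin O_j$, then $P'(w)\cap G_j=\emptyset$.*

*Proof* Choose disjoint finite $\delta$-nets $Z_j\subset\operatorname{int}Z$. Take $r\in(0,\delta)$ so that the closed $r$-balls about all their points are disjoint and lie in $Z$. Let $G_j$ be the union of the open $r$-balls about the points of $Z_j$. For $a\in Z_j$, put $r_a(w)=r(1-t_j(w))$.

If $|z-a|<r_a(w)$ for some net point $a$, define

$$\Psi(w,z)=\left\{a+r_a(w)e:\ |e|=1,\ \angle(e,z-a)\le\pi\Big(1-\frac{|z-a|}{r_a(w)}\Big)\right\},$$

interpreted as the whole sphere when $z=a$. Otherwise put $\Psi(w,z)=\{z\}$. The caps shrink to $\{z\}$ at the boundary of the ball. Because $d\ge2$, they converge to the whole sphere as $z\to a$. Thus $\Psi$ is continuous, also where $r_a(w)=0$, and it moves points by at most $2r$.

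Since $Z$ is convex, $w\mapsto\{z\in Z:\operatorname{dist}(z,P(w))\le\delta\}$ is continuous. Its image $P'(w)$ under $\Psi(w,\cdot)$ has the required properties. □

**Lemma 3.2** *Let $Z=[0,1]$ and $1/\delta\in\mathbb N$. There are a continuous compact-valued $P':W\rightrightarrows Z$ with $h(P,P')\le4\delta$, a number $r>0$, and pairwise disjoint intervals*

$$I_{jb}=[a_{jb},a_{jb}+r]\subset(b,b+\delta),\qquad b=0,\delta,\dots,1-\delta,$$

*such that*

(a) *if $w\in K_j$ and $P(w)$ meets $[b,b+\delta]$, then $I_{jb}\subset P'(w)$;*

(b) *if $w\notin O_j$, then $P'(w)\cap I_{jb}$ is finite for every $b$.*

*Proof* For $b$ in the grid $\Gamma=\{0,\delta,\dots,1\}$, put

$$\mu_b(w)=\operatorname{dist}(b,P(w))/\delta,\qquad\sigma_b(w)=\min\{1,\max\{0,3-\mu_b(w)\}\}.$$

Consider the finite set

$$P_*(w)=\{b+\sigma_b(w)(b'-b):\ b,b'\in\Gamma,\ |b-b'|\le\delta,\ \mu_b(w)\le3\}.$$

It contains every $b\in\Gamma$ with $\mu_b(w)\le3$, and $P_*$ has a closed graph. A point arising from $b$ with $\mu_b(w)<3$ persists and moves continuously near $w$. If $\mu_b(w)=3$, the only point arising from $b$ is $b$ itself. The grid neighbour $c$ of $b$ in the direction of a nearest point of $P(w)$ has $\mu_c(w)=2$, so $b$ also arises from $c$. Hence $P_*$ is continuous.

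Choose any disjoint intervals $I_{jb}$ as in the statement. Let $\Gamma_{jb}(\tau)$ be the singleton $\{b+2\tau(a_{jb}-b)\}$ for $0\le\tau\le\frac12$, and the interval $[a_{jb},a_{jb}+(2\tau-1)r]$ for $\frac12\le\tau\le1$. Define

$$P'(w)=P_*(w)\cup\bigcup_{t_j(w)\sigma_b(w)>0}\Gamma_{jb}\big(t_j(w)\sigma_b(w)\big).$$

A term can disappear only by converging to $b$ at a point where $\mu_b\le3$, and there $b\in P_*(w)$. So $P'$ is continuous. The distance bound, (a) and (b) follow from the definitions. □

**Lemma 3.3** *Let $d\ge1$, and let $q$, $\delta$, $p$, $S'$, $T'$, $\varphi$, $\psi$ be as in Lemma 2.2. If $d=1$, assume $Z=[0,1]$ and $1/\delta\in\mathbb N$, and put $\Sigma=p_1^{-1}(0)$. If $d\ge2$, put $\Sigma=p^{-1}(0)$. For every open $U\supset\Sigma$ there is $q'=(S',T',P',R',Q')\in\mathcal M$ with $\rho(q,q')\le16\delta$, $F(q')\subset U$ and*

$$A_{q'}(w)\subset\{\varphi(w,\cdot)>0\},\qquad B_{q'}(w)\subset\{\psi(w,\cdot)>0\}.\tag{3.1}$$

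*Proof* Note that (3.1) implies (2.1). Choose $\gamma>0$ such that, on $W\setminus U$, we have $|p_1|^2>2\gamma$ if $d=1$ and $|p|^2>2\gamma$ if $d\ge2$.

Cover $W$ by finitely many small compact sets $K_j$, $j\ge1$, with small open neighbourhoods $O_j$ and points $w_j\in K_j$. Put $U_j=\{\varphi(w_j,\cdot)>\gamma\}$ and $V_j=\{\psi(w_j,\cdot)>\gamma\}$. By uniform continuity we can arrange that, for $w\in O_j$,

$$\begin{aligned}\{\varphi(w,\cdot)>2\gamma\}&\subset U_j\subset\{\varphi(w,\cdot)>0\},\\ \{\psi(w,\cdot)>2\gamma\}&\subset V_j\subset\{\psi(w,\cdot)>0\}.\end{aligned}\tag{3.2}$$

Add an index $0$ with $K_0$, $O_0$, $U_0$, $V_0$ empty. Let $P'$ be given by Lemma 3.1 or 3.2, and let $R^+$, $Q^+$ be the closed $5\delta$-neighbourhoods of $R$, $Q$ in their domains. Lemma 2.2(iii), (iv) give two facts.

(α) If $\varphi(w,u)\le0$, there is $z\in P(w)$ such that $(u,y,z')\in R^+$ for all $z'\in Z$ with $|z'-z|\le\delta$.

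(β) If $(v,x,z')\notin Q^+$ for some $z'\in P'(w)$, then $\psi(w,v)>0$.

*Case $d\ge2$.* Define the closed relations

$$R'=R^+\cap\bigcup_j\big((X\setminus U_j)\times Y\times Z_j\big),\qquad Q'=Q^+\setminus\bigcup_j(V_j\times X\times G_j).$$

Replacing the last coordinate of a point of $R$ or $Q$ by a nearest point of $Z_0$ gives a point of $R'$ or $Q'$. Hence both Hausdorff distances are at most $5\delta$, and $\rho(q,q')\le16\delta$.

Let $w\in K_j$ and $\varphi(w,u)\le0$. Then $u\notin U_j$, and (α) and Lemma 3.1(a) give $a\in P'(w)\cap Z_j$ with $(u,y,a)\in R'$. This proves the first inclusion in (3.1). The second follows from (β), Lemma 3.1(b) and (3.2).

Suppose $\varphi(w,u)>2\gamma$. Whenever $P'(w)$ meets $Z_j$, we have $w\in O_j$ and hence $u\in U_j$. Thus $u\in A_{q'}(w)$. Suppose $\psi(w,v)>2\gamma$, and choose $j$ with $w\in K_j$. Then $v\in V_j$ and $P'(w)$ meets $Z_j\subset G_j$, so $v\in B_{q'}(w)$. By (2.3) and the choice of $\gamma$, no point outside $U$ solves $q'$.

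*Case $d=1$.* Choose an affine $\ell:X\to[0,r]$, nonconstant if $n\ge1$. Put $Q'=Q^+$ and

$$R'=R^+\cap\bigcup_{j,b}\{(u,y,a_{jb}+\ell(u)):u\in X\setminus U_j,\ y\in Y\}.$$

The terms with $j=0$ give $h(R,R')\le5\delta$. As before, (3.1) follows from (α), (β), (3.2) and Lemma 3.2(a).

If $n=0$, then $\Sigma=W$ and we are done. Let $n\ge1$. If $\varphi(w,u)>2\gamma$ and $u\notin A_{q'}(w)$, then $a_{jb}+\ell(u)\in P'(w)$ for some $j$, $b$ with $w\notin O_j$. By Lemma 3.2(b), for fixed $w$ all such $u$ lie in finitely many hyperplanes. For $w\notin U$ with $x\in S'(w)$, the set $S'(w)\cap\{\varphi(w,\cdot)>2\gamma\}$ is nonempty by (2.3). It has interior because $S'(w)$ is a convex body. It therefore meets $A_{q'}(w)$, and $w\notin F(q')$. □

Define

$$s_*=\begin{cases}n+m&\text{if }d=0,\\ m&\text{if }d=1,\\ 0&\text{if }d\ge2.\end{cases}$$

**Theorem 3.1** *There is a dense residual subset of $\mathcal M$ on which $\dim_HF(q)\le s_*$.*

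*Proof* We may assume $d\ge1$. Let $\mathcal G_k$ consist of the problems whose solution set is covered by finitely many open balls with radii satisfying $\sum r_i^{s_*+1/k}<1/k$. It is open by Lemma 2.1.

Given $q$ and $\delta$, use the theorems of Weierstrass and Sard to choose $p$ in Lemma 2.2 polynomial, with $0$ a regular value of both $p$ and $p_1$. Then $\Sigma$ is a compact subset of a smooth $s_*$-dimensional manifold, so it has a cover of the above kind. Applying Lemma 3.3 to the union of the balls shows that $\mathcal G_k$ is dense. The conclusion holds on $\bigcap_k\mathcal G_k$. □

**Theorem 3.2** *There is a nonempty open subset of $\mathcal M$ on which $\dim F(q)\ge s_*$. If $d=1$ and $Y_0\subset\operatorname{int}Y$ is compact, the open set can be chosen so that the projection of each of its solution sets to $Y$ contains $Y_0$.*

*Proof* If $s_*=0$, the claims follow from the existence of solutions. If $d=0$, (2.1) forces $R$ and $Q$ to hold everywhere. By (2.2), all problems close to the one with $S\equiv X$, $T\equiv Y$ then have solution sets with interior.

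Let $d=1$ and $m\ge1$, and normalize $Z=[-1,3]$. Choose a convex body $K\subset\operatorname{int}Y$ with $Y_0\subset\operatorname{int}K$. After a translation, $0\in\operatorname{int}Y\setminus K$. Choose a unit vector $e$ such that $\ell=\langle e,\cdot\rangle$ is negative on $K$, and $\kappa>0$ such that $-\kappa K\subset\operatorname{int}Y$. For sufficiently small $\eta>0$ and $\delta\in(0,\frac12)$, we have $\ell<-3\eta$ on $K$, and

$$v_*:=y+\kappa(y-v)\in Y,\quad\ell(v_*)>\delta\qquad\text{if }|y|\le2\eta,\ \operatorname{dist}(v,K)\le\delta.\tag{3.3}$$

We also require $\mathbb B(0,2\eta)\subset Y$, and that $K_\delta=\{y:\mathbb B(y,\delta)\subset K\}$ have interior and contain $Y_0$.

Take continuous $f,g:\mathbb R\to Z$ vanishing outside $(-3\eta,0)$, with $f(-2\eta)=-1$, $f(-\eta)=1$ and $g=3$ on $[-2\eta,-\eta]$. Let $S\equiv X$, $T\equiv K$, let $R$ hold everywhere, and put

$$P(w)=\{f(\ell(y)),g(\ell(y))\},\qquad Q=\{(v,x,z):\ell(v)\le0\text{ or }z\le2\}.$$

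The set $B_q(w)$ lies in $\{\ell>0\}$ and is empty unless $\ell(y)<0$. Hence $q\in\mathcal M$.

Let $\rho(q,q')<\delta$. We claim that

$$(v,x,z)\in Q'\qquad\text{whenever }\operatorname{dist}(v,K)\le\delta,\ |z|\le\delta.\tag{3.4}$$

Suppose this fails for some $(v,x,z)$. As $y$ runs from $-2\eta e$ to $-\eta e$, the continuous function $\min P'(x,y)$ runs from below $-1+\delta$ to above $1-\delta$. It equals $z$ at some $y$, so $v\in B_{q'}(x,y)$. The set $P'(x,y)$ also contains some $z_*>3-\delta$. By (3.3), $(v_*,x,z_*)$ is at distance greater than $\delta$ from $Q$. Thus $v_*\in B_{q'}(x,y)$. Since $y\in[v,v_*]$, this contradicts (2.1).

By (2.2) and (3.4), every $w\in X\times K_\delta$ satisfies $y\in T'(w)$ and $T'(w)\cap B_{q'}(w)=\emptyset$. Given a continuous $c:W\to K_\delta$, replace $T'$ by $\{c(w)\}$ and $Q'$ by the relation that always holds. A solution of the resulting problem gives

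$$w\in F(q')\quad\text{with}\quad y=c(w).\tag{3.5}$$

Constant mappings $c$ prove the claim about the projection.

Finally, fix $y_0\in\operatorname{int}K_\delta$ and suppose $\dim F(q')<m$. A continuous mapping from a compactum of dimension less than $m$ to $\mathbb R^m$ can be uniformly approximated by mappings omitting a given point [12, Chapter VI]. With Tietze's theorem, this gives an arbitrarily small continuous $b:W\to\mathbb R^m$ such that $y+b(w)\ne y_0$ on $F(q')$. This contradicts (3.5) for $c=y_0-b$. □

**Remark 3.1** Since $\dim\le\dim_H$ [12, Chapter VII], $s_*$ is the least generic upper bound for either dimension. For $d\ge2$, the next theorem shows that dimension zero cannot be improved to finiteness.

**Theorem 3.3** *If $d\ge2$ and $n+m\ge1$, then $F(q)$ is a Cantor set for all $q$ in a dense residual subset of $\mathcal M$.*

*Proof* By Theorem 3.1 it suffices to exclude isolated solutions. Let $U\subset W$ be open, and let $q$ be essential with a solution in $U$. We find, arbitrarily close to $q$, an open set of problems with at least two solutions in $U$. The essential problems with exactly one solution in $U$ are then nowhere dense. The theorem follows by letting $U$ run through a countable base.

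Choose a compact $U'\subset U$ and a small $\delta$ such that all problems within $16\delta$ of $q$ have a solution in $U'$. The mapping $\theta$ of Lemma 2.2 vanishes somewhere in $U'$, since otherwise Lemma 3.3 applies to $p=\theta$ and $W\setminus U'$. We can therefore choose $p$, with $\sup|p-\theta|<\varepsilon$, such that $p(w)=w-w_i$ on two small disjoint closed balls $D_i\subset U$ with centres $w_i$. Lemma 3.3 gives $q'$ with no solution on $\partial D_1\cup\partial D_2$.

Consider a problem $q''$ close to $q'$, so that $S''$, $T''$ have convex bodies as values. Call $(u-x,0)$ an *escape vector* at $w$ if $u\in\operatorname{int}S''(w)$ and either $x\notin S''(w)$ or $u\in A_{q''}(w)$. Define escape vectors $(0,v-y)$ likewise. Every point that is not a solution has an escape vector. By (2.1) and convexity of the constraints, the convex hull of the escape vectors at $w$ omits $0$. For fixed $u$ or $v$, the defining condition is open in $(q'',w)$.

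A finite partition of unity now gives a continuous field $g$ on $\partial D_i$ that takes values in these convex hulls for all $q''$ near $q'$. At $w\in\partial D_i$, put $\xi^*=\xi(w)$ if $x\in S'(w)$. Otherwise choose $\xi^*$ positive on $S'(w)-x$. Define $\zeta^*$ similarly. By (2.3) and (3.1), $(\xi^*,\zeta^*)$ has positive inner product with both $p(w)$ and $g(w)$. So $g$ is linearly homotopic to $w-w_i$ without zeros, and has degree one.

If $q''$ had no solution in $D_i$, a partition of unity would give a field on all of $D_i$ with values in the convex hulls for $q''$. It would have no zeros and be linearly homotopic to $g$ on $\partial D_i$ without zeros. This is impossible. □

## 4 Universality of essential sets

In this section $X$ is a point, $Z$ is a segment, normalized as $[-1,4]$, and $m\ge2$. By (2.1), the conditions on $x$ hold automatically. We omit $x$, $S$, $R$ from the notation, and in constructions let $R$ hold everywhere. Essentiality refers to the whole space $\mathcal M$.

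**Theorem 4.1** *Assume that*

(i) *$K\subset\operatorname{int}Y$ is a convex body, $\Lambda\subset[0,1]$ is nonempty, compact and nowhere dense, $c:\Lambda\to K$ is continuous, and $C=c(\Lambda)$;*

(ii) *$P_K:K\rightrightarrows[0,1]$ is continuous with nonempty compact values;*

(iii) *$T_K:K\rightrightarrows K$ is continuous with nonempty compact convex values, $y\in\operatorname{int}T_K(y)$ for $y\in\operatorname{int}K$, and $T_K\equiv K$ near $C$.*

*For $v\in C$, put*

$$O_v=\{y\in K:v\notin T_K(y)\text{ or }P_K(y)\cap c^{-1}(v)=\emptyset\},\qquad L_v=\{v\}\cup\overline{O_v}.$$

*Then there is $q\in\mathcal M$ with $F(q)=K$ such that a closed set $E\subset K$ is essential if and only if it meets $L_v$ for every $v\in C$.*

*Proof* We refine the argument for (3.4). The aim is that small perturbations can make the relation fail on $K\times[0,1]$ only near one of the sets $\{v\}\times c^{-1}(v)$.

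(1) *Tests.* Put $\mathcal L=\{(c(\lambda),\lambda):\lambda\in\Lambda\}$. Call a list $((v_j,z_j))_{j\le l}$ of points of $K\times[0,1]$ *forbidden* in either of two cases:

- $l=1$ and $(v_1,z_1)\notin\mathcal L$;
- $l=2$, both points lie in $\mathcal L$, $z_1<z_2$ and $v_1\ne v_2$.

A subset of $K\times[0,1]$ containing no forbidden list lies in $\{v\}\times c^{-1}(v)$ for some $v\in C$.

Choose a point of $\operatorname{int}Y\setminus K$, then a small $\kappa>0$, and then a small closed ball $D\subset\operatorname{int}Y\setminus K$ about that point, so that

$$y+\kappa(y-u)\in\operatorname{int}Y\setminus D\qquad(y\in D,\ u\in K).$$

Fix a circle $\Omega\subset\operatorname{int}D$ and a continuous $f^0:D\to[0,1]^2$ taking each value at infinitely many points of $\Omega$. For instance, extend two coordinates of a continuous surjection from an arc of $\Omega$ onto $[0,1]^3$.

Given a forbidden list, let $\bar v$ be the mean of its points $v_j$. The set $C'=c(\Lambda\cap\{z_1,z_l\})$ has at most two elements and omits $\bar v$. Choose $o\in\Omega$ with $f^0(o)=(z_1,z_l)$, lying on no line that joins $\bar v$ to a point of $C'$. For $a=o+\kappa(o-\bar v)$, we have $o\notin[a,v]$ for $v\in C'$. So some open ball $N\subset Y\setminus D$ centred at $a$ satisfies $o\notin\operatorname{co}(\overline N\cup\{v\})$ for all $v\in C'$. For every sufficiently small $\varepsilon>0$, the following hold:

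(T1) $\mathbb B(o,\varepsilon)$ misses $\operatorname{co}(\overline N\cup\{c(\lambda)\})$ whenever $\lambda\in\Lambda$ is within $2\varepsilon$ of some $z_j$.

(T2) If $|y-o|\le\varepsilon$ and $|u-\bar v|\le\varepsilon$, then $y+\kappa(y-u)$ lies in the ball concentric with $N$ of half its radius.

(T3) $\varepsilon<\frac14$, and $z_2-z_1>2\varepsilon$ if $l=2$.

We call these data a *test*. The test *covers* the lists $((v_j',z_j'))_{j\le l}$ with $|v_j'-v_j|<\varepsilon$ and $|z_j'-z_j|<\varepsilon/2$. The forbidden lists form a countable union of compact sets. Cover the $k$th set by finitely many tests with $\varepsilon<1/k$. This gives a sequence of tests, with data $o_i$, $N_i$, $\varepsilon_i$, that covers all forbidden lists and has $\varepsilon_i\to0$.

(2) *The problem.* Inductively choose disjoint closed balls

$$D_i\subset\big(\mathbb B(o_i,\varepsilon_i)\cap\operatorname{int}D\big)\setminus\Omega$$

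on which $f^0$ takes values in the square $f^0(o_i)+[-\varepsilon_i,\varepsilon_i]^2$. This is possible because the earlier balls miss $o_i$. Take successively smaller concentric closed balls $D_i\supset D_i'\supset D_i''$. Let $s_i$ be the midpoint of $J_i=(3+2^{-i},3+2^{1-i})$, $i\ge1$.

Define $(f_1,f_2,f_3)$ on $D$ to be $(f^0,3)$ outside the interiors of the $D_i$. Extend it continuously to $D_i$, by Tietze's theorem, subject to the following conditions, where $l$ and $z_j$ belong to test $i$:

- $(f_1,f_2)$ stays in the square $f^0(o_i)+[-\varepsilon_i,\varepsilon_i]^2$.
- $3\le f_3\le s_i$, with $f_3=3$ on $D_i\setminus D_i'$ and $f_3=s_i$ on $D_i''$.
- On $D_i'\setminus\operatorname{int}D_i''$, the functions $f_1$, $f_2$ are constants not in $\Lambda$.
- On an affinely embedded cube $[-1,1]^l\subset\operatorname{int}D_i''$ with coordinates $\tau$, we have $f_1=z_1+\varepsilon_i\tau_1$ and $f_2=z_l+\varepsilon_i\tau_l$.

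The changes on the disjoint balls $D_i$ tend uniformly to zero, so the three functions are continuous on $D$.

Put $P=\{f_1,f_2,f_3\}$ on $D$ and $P=P_K$ on $K$. Elsewhere put

$$P(y)=(1-t(y))P(\Pi_Ky)+t(y)P(\Pi_Dy),$$

where $t:Y\to[0,1]$ is continuous, $0$ on $K$ and $1$ on $D$. Then $P$ is continuous and $P(y)\subset[0,3]$ outside $D$. Finally, let

$$T(y)=T_K(\Pi_Ky),\qquad Q=(Y\times Z)\setminus\bigcup_i(N_i\times J_i).$$

Each $B_q(y)$ is empty or a single ball $N_i$, and it is empty outside $D$. Since $N_i\cap D=\emptyset$, (2.1) holds. The fixed points of $T$ are the points of $K$, so $F(q)=K$.

(3) *Limits of perturbations.* Let $q_k\to q$ in $\mathcal M$. After passing to a subsequence, the closures of $(Y\times Z)\setminus Q_k$ converge in the Hausdorff metric to a set $\mathcal A$. We claim that, for some $v\in C$,

$$\mathcal A\cap(K\times[0,1])\subset\{v\}\times c^{-1}(v).\tag{4.1}$$

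Otherwise $\mathcal A$ contains a forbidden list, covered by some test $i$. For large $k$, the same test covers a list of points $(v_j',z_j')\notin Q_k$.

On the cube of test $i$, the minimum and maximum of $P_k(y)\cap[-1,2]$ are continuous and within $\varepsilon_i/2$ of $f_1$ and $f_2$, for large $k$. The intermediate value theorem if $l=1$, or the Poincaré–Miranda theorem if $l=2$, gives a point $y$ of the cube with all $z_j'\in P_k(y)$. Hence all $v_j'$ lie in $B_{q_k}(y)$.

Let $u$ be their mean and $a'=y+\kappa(y-u)$. The set $P_k(y)$ contains a point within $\rho(q,q_k)$ of $s_i$. By (T2), $a'\in B_{q_k}(y)$ for large $k$. Since $y\in[u,a']$, this contradicts (2.1) and proves (4.1).

(4) *A set meeting every $L_v$ is essential.* It suffices to show that, along the subsequence in (3), every point of $L_v$ is a limit of solutions of $q_k$.

Let $y\in O_v\cap\operatorname{int}K$. By (2.2), $y\in T_k(y)$ for large $k$. If $y\notin F(q_k)$ infinitely often, there are $v_k\in T_k(y)$ and $z_k\in P_k(y)$ with $(v_k,z_k)\notin Q_k$. A limit point lies in $\mathcal A\cap(T_K(y)\times P_K(y))$, contrary to (4.1) and $y\in O_v$. Since $O_v$ is open in $K$, this settles all points of $\overline{O_v}$.

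For $v$ itself, take a small ball $\Delta=\mathbb B(v,r)\subset Y$ on which $T\equiv K$. For large $k$, the values of $T_k$ on $\Delta$ meet $\operatorname{int}\Delta$. Thus $y\mapsto T_k(\Pi_\Delta y)\cap\Delta$ is continuous with nonempty compact convex values. Use it in place of $T_k$. Lemma 2.1 gives

$$y_k\in\Delta\cap T_k(y_k),\qquad\Delta\cap T_k(y_k)\cap B_{q_k}(y_k)=\emptyset.$$

In particular $\operatorname{dist}(y_k,K)\to0$. If $y_k\notin F(q_k)$ infinitely often, the preceding limit argument gives $(v',z)\in\mathcal A\cap(K\times[0,1])$ with $|v'-v|\ge r$. This contradicts (4.1). As $r$ is arbitrarily small, $v$ is a limit of solutions.

(5) *A set missing some $L_v$ is not essential.* Let $E\cap L_v=\emptyset$, and let $H$ be a compact neighbourhood of $E$ missing $L_v$. Given $\delta>0$, we construct $q'$ with $\rho(q,q')\le3\delta$ and $F(q')\cap H=\emptyset$.

Choose a finite $\Phi\subset[0,1]\setminus\Lambda$ with $h(\Phi,P(v))\le\delta$. Choose a ball $\mathbb B(v,3\sigma)\subset Y\setminus(H\cup D)$ on which $h(P(y),P(v))\le\delta$. With $t=|y-v|/\sigma$, put

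$$P'(y)=\begin{cases}\Phi,&t\le1,\\ \{(t-1)z+(2-t)z':z\in P(v),\ z'\in\Phi,\ |z-z'|\le\delta\},&1\le t\le2,\\ P(v+(t-2)(y-v)),&2\le t\le3,\\ P(y),&t\ge3.\end{cases}$$

This mapping is continuous, and $h(P,P')\le2\delta$.

Choose $i_0$ with $2^{-i_0}\le\delta$. Let $V$ and $G$ be the open $\eta$-neighbourhoods of $v$ and $c^{-1}(v)$. Take $\eta<\min\{\delta,\sigma,\varepsilon_1,\dots,\varepsilon_{i_0}\}$ so small that:

- $G$ misses $\Phi$ and the values of $f_1$, $f_2$ on $D_i'\setminus\operatorname{int}D_i''$ for $i\le i_0$;
- for $i\le i_0$, if $D_i$ misses $\operatorname{co}(\overline{N_i}\cup\{v\})$, then it misses $\operatorname{co}(N_i\cup V)$.

Keep $T$, and put

$$Q'=(Y\times Z)\setminus\Big((V\times G)\cup\bigcup_{i\le i_0}(N_i\times J_i)\Big).$$

A point of $Q'\setminus Q$ is within $\delta$ of $Y\times\{3\}\subset Q$. A point of $Q\setminus Q'$ is within $\eta$ of $\partial V\times G\subset Q'$. Hence $h(Q,Q')\le\delta$.

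We check (2.1). If $P'(y)$ misses all $J_j$ with $j\le i_0$, then $B_{q'}(y)\subset V$, and this set is empty when $y\in V$. Otherwise $y\in D_i'$ and $f_3(y)\in J_j$ for some $i\le j\le i_0$. If $P'(y)$ misses $G$, then $B_{q'}(y)=N_j$, which omits $y$. If $P'(y)$ meets $G$, then $y\in D_i''$, so $j=i$. Moreover, some point of $c^{-1}(v)$ is within $2\varepsilon_i$ of $z_1$ or $z_l$ of test $i$. By (T1) and the choice of $\eta$,

$$y\notin\operatorname{co}(N_i\cup V)=\operatorname{co}B_{q'}(y).$$

Thus $q'\in\mathcal M$.

All solutions of $q'$ lie in $K$. A point $y\in H\cap K$ is not in $O_v$, so $v\in T(y)$ and $P'(y)=P_K(y)$ meets $G$. Hence $v\in T(y)\cap B_{q'}(y)$, and $y\notin F(q')$. □

**Theorem 4.2** *Let $X$ be a point, $\dim Z=1$ and $2\le\dim Y<\infty$.*

(i) *For every nonempty compact $C\subset\operatorname{int}Y$, there is $q\in\mathcal M$ whose essential sets are exactly the closed sets $E$ with $C\subset E\subset F(q)$. In particular, $C$ is its unique minimal essential set.*

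(ii) *Let $K\subset\operatorname{int}Y$ be a convex body and $U_1,\dots,U_N$, $N\ge1$, be nonempty relatively open subsets of $K$. There is $q\in\mathcal M$ with $F(q)=K$ whose essential sets are exactly the closed subsets of $K$ meeting every $\overline{U_j}$.*

(iii) *Let $K_0\subset\operatorname{int}Y$ be compact and nowhere dense, and let $\mathcal E$ be a nonempty family of nonempty closed subsets of $K_0$. The following are equivalent:*

- *There is $q\in\mathcal M$ with $K_0\subset F(q)$ whose essential sets contained in $K_0$ are exactly the members of $\mathcal E$.*
- *The family $\mathcal E$ is closed in the Hausdorff metric and contains all closed supersets in $K_0$ of its members.*

*Proof* We apply Theorem 4.1. Recall that every nonempty compact metric space is a continuous image of the Cantor set.

(i) Take a convex body $K$ with $C\subset K\subset\operatorname{int}Y$, and let $c$ map the Cantor set $\Lambda$ onto $C$. Put $P_K\equiv[0,1]$ and $T_K\equiv K$. Then $L_v=\{v\}$.

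(ii) Choose distinct points $v_j\in U_j$ and continuous $g_j:K\to[0,\frac12]$ positive exactly on $U_j$. Let $\Lambda=\{j/(N+1):1\le j\le N\}$, and put

$$c\Big(\frac j{N+1}\Big)=v_j,\qquad T_K\equiv K,\qquad P_K(y)=\Big\{\frac{j+g_j(y)}{N+1}:1\le j\le N\Big\}.$$

Then $L_{v_j}=\overline{U_j}$.

(iii) Necessity follows from Definition 2.1, since an open set containing a Hausdorff limit contains almost all terms of the sequence.

For sufficiency we use the standard duality between such families and their transversals. Let $\mathcal R$ consist of the closed subsets of $K_0$ meeting every member of $\mathcal E$. It is compact and contains $K_0$. A nonempty closed $E\subset K_0$ belongs to $\mathcal E$ exactly when it meets every member of $\mathcal R$. Indeed, if $E\notin\mathcal E$, then some closed $r$-neighbourhood of $E$ in $K_0$ is not in $\mathcal E$. The set $\{y\in K_0:\operatorname{dist}(y,E)\ge r\}$ then belongs to $\mathcal R$.

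Choose a strictly convex body $K\subset\operatorname{int}Y$ with $K_0\subset\operatorname{int}K$, and translate so that $0\in\operatorname{int}K$. Take $\varepsilon\in(0,\frac12)$ with $K_0\subset K_1:=\operatorname{int}((1-2\varepsilon)K)$. Let $c$ embed the Cantor set $\Lambda$ in $\partial K$, and let $v\mapsto M(v)$ map $C=c(\Lambda)$ continuously onto $\mathcal R$.

Since $K_0$ is compact and nowhere dense, there are numbers $\eta_k\downarrow0$ such that every point of $K_0$ is within $1/k$ of a point at distance at least $\eta_k$ from $K_0$. Choose a continuous nondecreasing $\omega:[0,\infty)\to[0,\varepsilon]$ with $\omega(0)=0$, $\omega(\eta_k)>1/k$ for large $k$, and $\sup\omega<\operatorname{dist}(K_0,K\setminus K_1)$. On $C\times K$ define

$$g(v,y)=\max\{0,\ \omega(\operatorname{dist}(y,K_0))-\operatorname{dist}(y,M(v))\}.$$

This vanishes for $y\notin K_1$. Moreover,

$$K_0\cap\overline{\{y:g(v,y)>0\}}=M(v).\tag{4.2}$$

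The inclusion $\subset$ follows from $\omega(0)=0$, and the reverse inclusion from $\omega(\eta_k)>1/k$.

Extend $g$ continuously to $\partial K\times K$, with values in $[0,\varepsilon]$ and still vanishing for $y\notin K_1$. Put $P_K\equiv[0,1]$ and

$$T_K(y)=\operatorname{co}\{(1-g(u,y))u:u\in\partial K\}.$$

Then $T_K$ is continuous, always contains $(1-\varepsilon)K$, and equals $K$ outside $K_1$. So Theorem 4.1 applies. Each $v\in C$ is an extreme point of $K$, and therefore belongs to $T_K(y)$ exactly when $g(v,y)=0$. By (4.2), $L_v\cap K_0=M(v)$. Thus a closed subset of $K_0$ is essential exactly when it meets every member of $\mathcal R$. □

**Remark 4.1** In the setting of Theorem 4.2, part (i) gives a problem whose only minimal essential set is a Cantor set. With disjoint $\overline{U_j}$, part (ii) gives a problem all of whose minimal essential sets have exactly $N$ points. Part (iii) gives a problem for which a closed subset of a given segment in $\operatorname{int}Y$ is essential exactly when it has at least half the length of the segment. These examples do not contradict Theorem 4.1 of [3], because their mappings $P$ do not have disjoint values. Each still has an essential component, since its solution set is convex.
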